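# RULES OF THUMB, ENTRY AND UNRAVELING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what a set of rules of thumb is worth to the learning agent of Lettau and Uhlig when arbitrary further rules may be added to it. For finite decision problems with positive transition probabilities, the answer is the fixed point of a max-min Bellman equation, which we call the secure value. If the original rules start with optimistic strengths, the gains are small and new rules enter slowly, then with high probability the agent earns almost this value on average. If new rules may waste utility, they can hold her down to it. The optimal decision function, held as a single rule, secures only the utility of its worst period. In contrast, suppose the rules can represent the optimal decisions together with the value function. From an optimistic start and with small gains, every fixed classifier system containing them then learns the dynamic programming solution with high probability. When waste is possible, no other set of rules has this property. In the consumption problem, the rule that generates excess sensitivity belongs to a natural family which, taken as a whole, removes it.

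JEL Classification: C61, D83, E21

## 1 Introduction

An agent who chooses among rules of thumb by their past performance may abandon the optimal decision function for a bad rule that applies only in good times. Lettau and Uhlig (1995, 1999) establish this for a given list of rules, and they acknowledge that the list is ad hoc. But people keep acquiring rules, from neighbors, from advertisers and by invention. We therefore ask what a given set of rules, the *core*, guarantees when any other rules may join it, and which cores cannot be harmed at all.

We keep the learning scheme of Lettau and Uhlig, with finitely many states, positive transition probabilities and no experimentation. To each core we attach a function $w$, its *secure value*, and we prove three results.

1. If the core starts optimistically, the gains are small and entry is slow, then with high probability the agent earns almost $w$ on average over the states she visits. The probability bound does not depend on how many rules are added or what they prescribe.
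2. Rules that waste utility can reduce her value to almost $w$ in every state. In general they enter and exit in response to her history. If the core rules never contradict each other, a fixed set of rules suffices.
3. Suppose the core can represent the optimal decisions and the value function at the same time. Then every fixed system containing it learns the dynamic programming solution, again from an optimistic start, with small gains and with high probability. For any other core, one slightly wasteful rule per state causes mistakes forever.

Intuitively, a rule is judged by the states in which it wins. Rivals can take over its better states and leave it with its worst one, but they can do no more to it. Moreover, strength that is not backed by utility is used up. An agent whose strengths stay high must therefore be earning what they promise. If every state is the worst state of some rule that acts optimally there, the pooling of good and bad times comes apart. This is the unraveling argument of Grossman (1981) and Milgrom (1981), with rules in the role of verifiable messages. Our condition resembles the worst-case types of Seidmann and Winter (1997).

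Lettau and Uhlig characterize the strictly ordered limits that can be reached with positive probability. They show that the dynamic programming solution is among them for suitable single-state rules. With such rules the scheme is a greedy form of Q-learning (Watkins and Dayan, 1992), and Even-Dar and Mansour (2001) show that optimistic initial values can then replace experimentation. Van Roy (2006) and Dong, Van Roy and Zhou (2019) bound the loss from pooling states by the variation of true values within the worst pooled class. Such bounds deteriorate as soon as one coarse rule is added, while ours depend only on the core.

Kovacs (2001) studies the bias of strength-based classifier systems toward well-rewarded states. Building on Jehiel and Samet (2007), Jehiel and Satpathy (2026) and Satpathy (2026) study logit learning with fixed categories. They obtain indifference, cycles, sufficient conditions for convergence, and losses even when the optimal policy is representable. The former also show how a platform can exploit the learner by changing her menus. With general linear approximation, even exact representability of the optimal action values does not ensure that they are learned (Gopalan and Thoppe, 2022). We know of no earlier characterization of what can be guaranteed against added rules. Our results assume neither that strengths converge nor that they end up strictly ordered.

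Section 2 defines the secure value and Section 3 describes learning with entry. Section 4 states the main theorems. Section 5 gives examples, Section 6 returns to the consumption problem, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Dynamic Programming and the Secure Value

There is a set $\mathcal S$ of $n$ states, each with finitely many feasible actions. Utility is $u(s,a)$, with maximum $\bar u$, and the discount factor is $0<\beta<1$. Transition probabilities satisfy $\pi_{s,a}(s')\ge p>0$. For $f:\mathcal S\to\mathbf R$ and a decision function $h$, put

$$Q_f(s,a)=u(s,a)+\beta\sum_{s'}\pi_{s,a}(s')f(s'),\qquad Tf(s)=\max_aQ_f(s,a),\qquad T_hf(s)=Q_f(s,h(s)).$$

Let $v^*$ and $v_h$ be the fixed points of $T$ and $T_h$. Let $h^*$ be an optimal decision function and $\Pi_h$ the transition matrix of $h$. The *loss* of an action is $\ell(s,a)=v^*(s)-Q_{v^*}(s,a)\ge0$. A *mistake* is an action with positive loss.

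An action *with fee* $\varphi\ge0$ has the same transitions as the original action and yields $\varphi$ less utility. One may think of buying something useless. Adding finitely many such actions changes none of $T$, $v^*$ and $p$. Only the negative results, Theorem 2 and part 2 of Theorem 3, need fees to be available.

A *rule* $k$ has a nonempty domain $D_k\subseteq\mathcal S$ and prescribes an action $r_k(s)$ in each $s\in D_k$. We write $Q_f(s,k)$ for $Q_f(s,r_k(s))$. A *core* $\mathcal R$ is a set of $K$ rules whose domains cover $\mathcal S$. For nonempty $X\subseteq\mathcal S$ define

$$g_f(X)=\max_{k\in\mathcal R:\,D_k\cap X\ne\emptyset}\ \min_{x\in D_k\cap X}Q_f(x,k),\qquad \Phi f(s)=\min_{X\ni s}g_f(X).\tag{1}$$

The operator $\Phi$ is monotone and $\Phi(f+c)=\Phi f+\beta c$ for constants $c$, so it is a contraction. Its fixed point

$$w=\Phi w\tag{2}$$

is the **secure value** of the core.

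A *list* is a sequence of core rules $k_1,\dots,k_J$ with levels $z_1\ge\dots\ge z_J$, such that the cells $C_i=D_{k_i}\setminus\bigcup_{j<i}D_{k_j}$ are nonempty and cover $\mathcal S$. Its *level function* equals $z_i$ on $C_i$. The list is *supported by* $f$ if $Q_f(s,k_i)\ge z_i$ for all $i$ and all $s\in C_i$.

**PROPOSITION 1**

1. *$w\le Tw$ and $w\le v^*$. If $f\le\Phi f$ then $f\le w$, and if $f\ge\Phi f$ then $f\ge w$.*
2. *$\Phi f$ is the greatest level function of a list supported by $f$.*
3. *Every core rule $k$ has a state $\sigma_k$ that minimizes $w$ on $D_k$ and satisfies $Q_w(\sigma_k,k)\le w(\sigma_k)$.*

PROOF: Taking $X=\{s\}$ gives $\Phi f\le Tf$. Part 1 follows by monotone iteration.

For part 2, take a supported list, a state $s\in C_i$ and a set $X\ni s$. Let $j\le i$ be the first index for which $C_j$ meets $X$. Then $D_{k_j}\cap X\subseteq C_j$, so $g_f(X)\ge z_j\ge z_i$. Thus $\Phi f$ dominates the level function.

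To attain the bound, start from $X_1=\mathcal S$. Let $k_i$ attain the maximum in $g_f(X_i)$, and put $X_{i+1}=X_i\setminus D_{k_i}$ and $z_i=\min_{j\le i}g_f(X_j)$. Continue until no state is left. This list is supported by $f$. A state $s\in C_i$ lies in $X_1,\dots,X_i$, so $\Phi f(s)\le z_i$.

For part 3, let $s$ minimize $w$ on $D_k$ and choose $X\ni s$ with $g_w(X)=w(s)$. Every $x\in X$ has $w(x)\le w(s)$. By (1), some $x\in D_k\cap X$ has $Q_w(x,k)\le w(s)$. Take $\sigma_k=x$. •

The construction in part 2 adapts Rivest's (1987) algorithm for decision lists, and it evaluates $\Phi$ without enumerating subsets. If all core rules are restrictions of one decision function $h$, part 2 gives $\Phi f(s)=\max_{k:\,s\in D_k}\min_{D_k}T_hf$. This is the max-plus projection of $T_hf$, familiar from numerical dynamic programming (Akian, Gaubert and Lakhoua, 2008; Bach, 2019).

We say that the core **represents the solution** if some list has level function $v^*$ and each of its rules acts optimally on its cell. What a rule prescribes outside its cell does not matter.

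**PROPOSITION 2** *The core represents the solution if and only if $w=v^*$. If $v^*$ is one-to-one, this holds if and only if every state $s$ minimizes $v^*$ on the domain of some core rule that acts optimally in $s$.*

PROOF: A list with level function $v^*$ is supported by $v^*$ exactly when its rules act optimally on their cells. The first claim thus follows from Proposition 1.

If $v^*$ is one-to-one, the cells of such a list are single states, and the rest of each domain lies in earlier cells, where $v^*$ is higher. Conversely, choose one rule as described for each state and list these rules in decreasing order of $v^*$. •

## 3 Classifier System Learning with Entry

A *classifier* is a rule with a strength. Several classifiers may carry the same rule. The gains $1\ge\gamma_1\ge\gamma_2\ge\dots>0$ satisfy the cooling conditions of Lettau and Uhlig: $\sum\gamma_t=\infty$, and $\sum\gamma_t^q<\infty$ for some $q\ge2$. Put $\Gamma_N=\sum_{t\le N}\gamma_t$. Date $t$ proceeds as follows.

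1. The state $s_t$ is observed. Classifiers may enter or exit in any way that depends on the history, provided every state remains covered.
2. Let $\theta_t(k)$ be the strength of classifier $k$, and $V_t(s)$ the highest strength among classifiers applicable in $s$. The strongest classifier $k_t$ applicable in $s_t$ is activated. Ties are broken by a fixed priority order in which later entrants come first.
3. Its action yields utility $u_t$ and loss $\ell_t$, and $s_{t+1}$ is drawn.
4. Only the strength of $k_t$ changes:

$$\theta_{t+1}(k_t)=\theta_t(k_t)+\gamma_t\delta_t,\qquad \delta_t=u_t+\beta V_t(s_{t+1})-V_t(s_t).\tag{3}$$

A *fixed system* has finitely many classifiers and no entry or exit. This is the original model, with a deterministic tie-breaking rule. Otherwise we assume that entry is *slow*: the number of classifiers that have been present by date $N$ is almost surely $o(\Gamma_N)$. Some such restriction is needed, since a stream of strong newcomers could otherwise make every decision.

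All initial strengths and all numbers $u(s,a)/(1-\beta)$ lie in a given closed interval of length $C\ge1$. By (3), strengths never leave this interval and $|\delta_t|\le C$. A strength is *optimistic* if it is at least $\bar u/(1-\beta)$.

Averages are weighted by the gains:

$$\langle y_t\rangle=\Gamma_N^{-1}\sum_{t\le N}\gamma_ty_t,$$

with limits taken as $N\to\infty$. The *frequency* of a set of dates is the average of its indicator. An event holds **with high probability** if its probability is at least

$$1-c^{-1}\sum_{t\ge1}e^{-c/\gamma_t}\tag{4}$$

for a constant $c>0$ that does not depend on the gains. For $\gamma_t=1/(t+t_0)$, the failure probability is exponentially small in $t_0$.

Whatever the rules are, the agent's strengths are right on average. The following is a pathwise counterpart of Proposition 4 of Lettau and Uhlig (1995). A similar steady-state identity underlies Van Roy (2006).

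**PROPOSITION 3** *Almost surely,*

$$\langle u_t\rangle-(1-\beta)\langle V_t(s_t)\rangle\to0,\qquad \langle\ell_t\rangle-(1-\beta)\langle v^*(s_t)-V_t(s_t)\rangle\to0.\tag{5}$$

PROOF: The sum $\sum_{t\le N}\gamma_t\delta_t$ is the total net change of all strengths. Each classifier contributes at most $C$ in absolute value, so $\langle\delta_t\rangle\to0$.

Next, $|V_t(s_{t+1})-V_{t+1}(s_{t+1})|\le C\gamma_t$, except at the $o(\Gamma_N)$ dates of entry or exit. Summation by parts gives $\langle y_{t+1}-y_t\rangle\to0$ for every bounded sequence. With (3), this proves the first limit.

By the law of large numbers in Appendix B, $\langle\ell_t\rangle-\langle v^*(s_t)-u_t-\beta v^*(s_{t+1})\rangle\to0$. The second limit follows. •

## 4 Asymptotic Behavior

The core can be kept in play by an optimistic start or by being thought of again. We say that it is *rediscovered* if each of its rules enters at infinitely many dates with an optimistic strength, and these classifiers never exit. For example, new rules may be drawn independently at sparse dates, with every core rule having positive probability.

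**THEOREM 1** *Let arbitrary other classifiers be present, enter slowly and exit.*

1. *Suppose the core is present at date 1 with optimistic strengths and never exits. For every $\varepsilon>0$, with high probability $V_t\ge w-\varepsilon$ at all dates and*
$$\liminf\,\langle u_t-(1-\beta)w(s_t)\rangle\ge-(1-\beta)\varepsilon.\tag{6}$$
*The constant in (4) depends only on $\beta$, $\varepsilon$, $K$ and $C$.*
2. *If the core is rediscovered, then almost surely $\liminf V_t\ge w$, and (6) holds with $\varepsilon=0$.*

The benchmark $w$ cannot be raised in any state.

**THEOREM 2** *Suppose fees are available and $w\neq v^*$. Fix $\varepsilon>0$ and any initial strengths for the core, which never exits.*

1. *There is a history-dependent plan of entry and exit, using almost surely finitely many single-state classifiers, under which the agent almost surely follows, from some date on, a decision function with value at most $w+\varepsilon$ in every state.*
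2. *Suppose all core rules are restrictions of one decision function. Then finitely many single-state classifiers, with suitable initial strengths and chosen independently of the gains, can be added so that the resulting fixed system, with high probability, follows at all dates a decision function with value at most $w+\varepsilon$ in every state.*

Our last theorem identifies the cores that no added rule can harm.

**THEOREM 3**

1. *Suppose the core represents the solution. In every fixed system that contains it with optimistic initial strengths, with high probability $V_t\to v^*$ and the frequency of mistakes tends to zero. If $\inf_t t\gamma_t>0$, their unweighted frequency tends to zero as well. The constant in (4) depends only on the decision problem, $K$ and $C$.*
2. *Suppose it does not. For each state $s$, add a classifier that applies only in $s$, prescribes $h^*(s)$ with fee $\varphi$, and has an optimistic initial strength. For every sufficiently small $\varphi>0$ and any initial strengths of the core, the frequency of mistakes in this fixed system has, with high probability, lower limit at least $p^2/4$.*

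Part 1 asserts exact convergence, which does not follow from Theorem 1 alone. Noise can leave a good rule slightly too weak and never used again, so the proof must also control the rules that replace it.

Under rediscovery, neither small gains nor an optimistic start is needed. If a rediscovered core represents the solution, Theorem 1 and (5) show that the frequency of mistakes tends to zero almost surely.

## 5 Examples

Let the core be a single rule $h$ that applies everywhere. Then $w$ is constant, and (2) gives

$$w=\frac{\min_su(s,h(s))}{1-\beta}.$$

This holds for $h=h^*$ too. By Theorem 2, an agent who holds the optimal rule, however confidently, can be led by a fixed set of other rules to give up almost all utility above that of her worst period. No single rule is more secure than the myopic one, which maximizes current utility.

In the three-state example of Lettau and Uhlig (1995, Section 5), suppose that action 1 is uniquely optimal everywhere. An optimal list must put their rule $r_1$, with domain $\{1,3\}$, before $r_2$. The two rules therefore represent the solution exactly when $v^*(1)\ge v^*(2)$, that is, when $u(1,1)\ge0$. Their example has some zero transition probabilities, so our theorems do not literally apply. Still, up to the boundary, the criterion separates their region A1, where the optimum is learned, from B1, where it is attainable but not learned.

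### 5.1 How Many Rules Are Needed?

Representing the solution takes at least as many rules as $v^*$ has values. Approximate protection is much cheaper.

**PROPOSITION 4** *The secure value of $K$ rules takes at most $K$ values and satisfies $w\le Tw$. Conversely, if $f$ takes at most $K$ values and $f\le Tf$, then some core of at most $K$ rules has $w\ge f$. In particular, some such core has*

$$(1-\beta)(v^*-w)\le\omega:=\frac{\max v^*-\min v^*}{K}.$$

PROOF: The first claim is contained in Proposition 1. For the second, restrict a decision function attaining $Tf$ to each level set of $f$. These rules form a list supported by $f$ with level function $f$. Hence $f\le\Phi f$, and so $f\le w$.

For the third, round $v^*$ down to a function $\hat v$ with at most $K$ values and $v^*-\omega\le\hat v\le v^*$. Then $f=\hat v-\beta\omega/(1-\beta)$ satisfies $Tf\ge v^*-\beta\omega/(1-\beta)\ge f\ge v^*-\omega/(1-\beta)$. •

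Under rediscovery, this core keeps the long-run loss per period at or below $\omega$, however many states and other rules there are.

The order $1/K$ is sharp. Take one action, independent uniform states, and utilities $0,\frac1{n-1},\dots,1$, so that $\omega=1/K$. Here $w\le Tw$ reads $w-\beta Ew\le u$. If the level sets of $w$ have sizes $n_i$, then

$$Eu-(1-\beta)Ew\ \ge\ \sum_i\frac{n_i(n_i-1)}{2n(n-1)}\ \ge\ \frac{n-K}{2K(n-1)}.$$

By Theorem 2, rules with fees can extract almost this much per period. For large $n$ the bound is close to $\omega/2$.

## 6 Removing Excess Sensitivity of Consumption

Consider the consumer of Lettau and Uhlig (1995, Section 6). She has wealth $x\in\{0,\dots,\bar x\}$, with $\bar x\ge1$. Her income $y$ is a positive integer and follows a finite Markov chain with positive transition probabilities. She saves $b\in\{0,\dots,\min(x+y,\bar x)\}$ and receives $U(x+y-b)$, where $U$ is finite and strictly increasing. As in their footnote 8, next period's wealth is $b$, except that with a small positive probability it is drawn uniformly.

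Their spendthrift rule says to save nothing when income is high. It is one of the *threshold rules*

> if income is $y$ and wealth is at least $x$, save $b$,

where $b$ is feasible at $(x,y)$. Writing down all threshold rules requires no knowledge of $U$, $\beta$ or the income probabilities.

For comparison, let $v_0(y)=U(y)+\beta E[v_0(y')\mid y]$ be the value of consuming exactly one's income forever.

**PROPOSITION 5**

1. *The threshold rules represent the solution.*
2. *Suppose every core rule that applies at $(x,y)$ also applies at $(0,y)$. Then $w(x,y)\le v_0(y)$ in all states.*

PROOF: Transitions depend only on $(y,b)$. A richer consumer can save the same amount and consume more, so $v^*$ is strictly increasing in $x$. For each state, take the threshold rule that starts there and saves the optimal amount. List these rules in decreasing order of $v^*$. Each cell is then the rule's own starting state, which proves part 1.

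For part 2, Proposition 1 shows that $w(s)$ is the highest level of a listed rule applicable in $s$. Hence $w(x,y)\le w(0,y)$. It follows that

$$w(0,y)\le Tw(0,y)\le U(y)+\beta E[w(0,y')\mid y],$$

and iteration gives $w(0,y)\le v_0(y)$. •

Part 2 covers the optimal rule together with any number of rules for hard times, of the form "if wealth is at most $x$, then …". All of them together secure no more than living from hand to mouth. By part 1 and Theorem 3, an optimistic consumer with small gains who holds all threshold rules learns optimal saving with high probability, whatever fixed set of other rules she holds. One rule for good times can produce excess sensitivity, and the full family of such rules removes it.

## 7 Conclusion

We have determined what a set of rules of thumb guarantees against the arrival of others. Protection from wasteful rules requires that the rules express the value function along with the optimal decisions. Given optimism and small gains, or given rediscovery, this is also sufficient. The bias toward good states is thus a failure to tell good states apart finely enough, and it can be removed without changing the accounting scheme.

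We have not determined whether part 2 of Theorem 2 extends to cores whose rules contradict each other. For such cores, our proof that $w$ is exact uses entry and exit that respond to the history. Theorem 3 has no such restriction.

# Appendix

## A Proofs of Theorems 1, 2 and 3

### A.1 Preliminaries

We confine strengths between barriers, in the spirit of Tsitsiklis (1994). Lemmas 1 and 2 do not use the slowness of entry.

Let $\mathcal F_t$ be the history up to and including the choice of $k_t$. Write $\delta_t=\Delta_t+\xi_t$, where

$$\Delta_t=Q_{V_t}(s_t,k_t)-\theta_t(k_t)$$

is the *drift*. Then $E[\xi_t\mid\mathcal F_t]=0$ and $|\xi_t|\le C$. The *use* of $k$ over an interval of dates is $\sum\gamma_t1\{k_t=k\}$. A classifier is *persistent* if its total use is infinite, and *idle* otherwise. The strength of an idle classifier converges.

Let $G(\tau,\eta)$ be the event that $C\gamma_\tau\le\eta$ and that, for all classifiers $k$ and all $\tau\le t_1\le t_2$,

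$$\Big|\sum_{t=t_1}^{t_2}\gamma_t1\{k_t=k\}\xi_t\Big|\le\eta\Big(1+\sum_{t=t_1}^{t_2}\gamma_t1\{k_t=k\}\Big).\tag{7}$$

Appendix B shows that $G(1,\eta)$ holds with high probability, with a constant depending only on $\eta$ and $C$. It also shows that, almost surely, for every $\eta>0$ some $G(\tau,\eta)$ holds. We discard null sets without further mention.

**LEMMA 1** *The following statements hold, as do their mirror images for lower bounds.*

1. *On $G(\tau,\eta)$, let $\tau\le t_1\le t_2$. Suppose the drift is at most $-\eta$ whenever $k$ is activated in $[t_1,t_2]$ with strength above $z$. Then $\theta_{t_2+1}(k)\le\max\{\theta_{t_1}(k),z\}+2\eta$.*
2. *Suppose $k$ is persistent and, from some date on, has drift at most $-\rho<0$ whenever it is activated with strength above $z$. Then $\limsup\theta_t(k)\le z$.*

PROOF: If $\theta_{t_2+1}(k)>z$, consider the final stretch of dates in $[t_1,t_2+1]$ on which the strength exceeds $z$. At its start the strength is at most $\max\{\theta_{t_1}(k),z+\eta\}$. By (7), it rises by at most $\eta$ over the stretch. This proves part 1.

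For part 2, take $\eta<\rho$. If the strength stayed above $z$ from some date on, (7) and infinite use would drive it to $-\infty$. It is therefore at most $z$ at arbitrarily late dates. Apply part 1 from such a date and let $\eta\to0$. •

**LEMMA 2** *Let a list of $J$ rules be supported by its own level function $z$, and put $\eta=(1-\beta)\varepsilon/(2J+1)$. Suppose classifiers carrying these rules have strengths at least their levels at date $\tau$. On $G(\tau,\eta)$, and for as long as they all remain present, $\theta_t(k_i)\ge z_i-\varepsilon$ for all $i$. In particular $V_t\ge z-\varepsilon$.*

PROOF: Put $\varepsilon_i=\beta\varepsilon+(2i+1)\eta\le\varepsilon$. Suppose that $\theta_t(k_i)\ge z_i-\varepsilon_i$ for all $i$ and all $t\in[\tau,t_2]$. Then $V_t\ge z-\varepsilon$ at these dates.

Let $k_i$ be activated at one of them with strength below $z_i-\varepsilon_i+2\eta$. It is then weaker than every $k_j$ with $j<i$, so $s_t\in C_i$. Its drift is at least

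$$z_i-\beta\varepsilon-(z_i-\varepsilon_i+2\eta)\ge\eta.$$

Lemma 1 gives $\theta_{t_2+1}(k_i)\ge z_i-\varepsilon_i$, which completes the induction. •

Given a function $f$, define the *excesses*

$$e_t(k)=\theta_t(k)-\min_{D_k}f,\qquad e_t=\max_ke_t(k)=\max_s\,(V_t-f)(s).$$

Call date $t$ *regular* if $s_t$ minimizes $f$ on $D_{k_t}$. At a regular date $e_t(k_t)=(V_t-f)(s_t)$. If also $Q_f(s_t,k_t)\le f(s_t)$, then

$$\Delta_t\le\beta e_t-e_t(k_t).\tag{8}$$

Let $d>0$ be no larger than any positive difference between values of $f$. Then

$$\max(V_t-f)-\min(V_t-f)<d\quad\Longrightarrow\quad t\text{ is regular}.\tag{9}$$

Indeed, a minimizer $s$ of $f$ on $D_{k_t}$ has $V_t(s)\ge V_t(s_t)$, so the hypothesis gives $f(s_t)-f(s)<d$.

**LEMMA 3** *In a fixed system, suppose that for every classifier $k$,*

$$Q_f(s,k)\le f(s)\quad\text{whenever $s$ minimizes $f$ on $D_k$}.\tag{10}$$

*Put $\eta=(1-\beta)d/8$. Suppose that $G(\tau,\eta)$ holds, that $e_\tau\le d/4$, and that $V_t\ge f-d/4$ for all $t\ge\tau$. Then all dates $t\ge\tau$ are regular and $\limsup e_t\le0$.*

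PROOF: Suppose $e_t\le d/2$ on $[\tau,t_2]$. These dates are regular by (9). By (8), the drift is at most $-\eta$ whenever the activated classifier has excess above $\beta d/2+\eta$. Lemma 1 gives

$$e_{t_2+1}\le\max\{d/4,\ \beta d/2+\eta\}+2\eta\le d/2.$$

Hence all dates from $\tau$ on are regular.

Let $\bar e=\limsup e_t$. By (8) and Lemma 1, every persistent $j$ has $\limsup e_t(j)\le\beta\bar e$. Now let $k$ be idle and let $s$ minimize $f$ on $D_k$. Visits to $s$ have lower frequency at least $p$, so some persistent $j$ is activated there infinitely often. At the regular dates among these, $e_t(j)\ge e_t(k)$. Thus $\lim e_t(k)\le\beta\bar e$ too. It follows that $\bar e\le\beta\bar e$, so $\bar e\le0$. •

The last lemma says that a fixed system cannot keep avoiding a weak spot of every rule. Some care is needed, because the ranking at date $t+1$ depends on $s_{t+1}$ through (3).

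**LEMMA 4** *In a fixed system, let $X\ne\emptyset$, and assign a state $x_k\in D_k\cap X$ to each classifier $k$ whose domain meets $X$. Almost surely, the dates at which some such $k$ is activated in $x_k$ have lower frequency at least $p^2/2$.*

PROOF: Call such a date a hit. We show that, given $\mathcal F_t$, some sequence of at most two next states produces a hit.

Let $k=k_t$. If no other classifier meets $X$, then $s_{t+1}=x_k$ is a hit. Otherwise let $j$ be the highest ranked classifier other than $k$ that meets $X$, and take $s_{t+1}=x_j$. Only the strength of $k$ has changed, so the winner is $j$ or $k$. If it is $j$, we have a hit.

If it is $k$, then $k$ now ranks first among the classifiers meeting $X$, so $V_{t+1}(x_j)=V_{t+1}(x_k)$. The next update of $k$ is therefore the same for $s_{t+2}=x_j$ and $s_{t+2}=x_k$. If this update leaves $k$ ahead of $j$, then $x_k$ gives a hit. Otherwise $x_j$ does.

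The conditional expected number of hits at $t+1$ and $t+2$ is thus at least $p^2$. The law of large numbers in Appendix B completes the proof. •

There are finitely many choices of $X$ and $(x_k)$, so the conclusion holds for all of them simultaneously.

### A.2 Proof of Theorem 1

By Proposition 1, some list with level function $w$ is supported by $w$. Optimistic strengths are at least $\max v^*\ge\max w$. Part 1 therefore follows from Lemma 2 and (5).

For part 2, fix a sample path and put $f=\min\{w,\liminf V_t\}$. Take a list supported by $f$ with level function $\Phi f\le w$. We show by induction on $i$ that $\liminf V_t\ge z_i$ on $D_{k_i}$.

Fix $\eta>0$. At late dates, $V_t\ge f-\eta$ everywhere and $V_t\ge z_i-\eta$ on the earlier domains. A copy of $k_i$ activated at such a date with strength below $z_i-2\eta$ must therefore be acting in $C_i$, and its drift is at least $\eta$. By Lemma 1, an optimistic copy that enters late enough never falls below $z_i-4\eta$. Since $\eta$ is arbitrary, the induction step follows.

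Thus $\liminf V_t\ge\Phi f$. Together with $w\ge\Phi f$ this gives $f\ge\Phi f$, and hence $f\ge w$. Now apply (5). •

### A.3 Proof of Theorem 2

**Part 1.** Choose $h$ with $T_hw=Tw$. The vector $Tw-w$ is nonnegative, and it is nonzero because $w\ne v^*$. Hence

$$v_h-w=\sum_{j\ge0}\beta^j\Pi_h^j(Tw-w)$$

is strictly positive. Choose $0<\alpha<1$ so that $f=(1-\alpha)w+\alpha v_h\le w+\varepsilon$, and put $\kappa=\frac13\min(f-w)>0$. The fees $\varphi=T_hf-f=(1-\alpha)(Tw-w)$ are nonnegative, and $h$ with these fees has value $f$. The plan has two phases.

*First phase.* The core is allowed to act only if $t$ is even and $s_t=\sigma_k$, where $k$ is the highest ranked core rule applicable in $s_t$. At every other date, a classifier with domain $\{s_t\}$ and the highest possible strength enters, acts and exits. Measure the excesses of core rules relative to $w$, and let $e_t$ be their maximum. The phase ends when $e_t\le\kappa$.

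Suppose it never ends, so that $\bar e=\limsup e_t>0$. By Proposition 1, (8) holds whenever a core rule acts. Persistent core rules therefore have $\limsup e_t(k)\le\beta\bar e<\bar e$. So the excess of some idle rule converges to $\bar e$, and at late dates every rule of maximal excess is idle.

Let $k$ have the highest priority among the rules of maximal excess. Any core rule $j$ applicable in $\sigma_k$ satisfies

$$\theta_t(j)\le e_t(j)+w(\sigma_k)\le\theta_t(k),$$

with equality only if $j$ also has maximal excess. Thus $k$ is the highest ranked core rule in $\sigma_k$. Core strengths do not move at odd dates. At each even date, a rule of maximal excess is therefore activated with conditional probability at least $p$. Such dates have positive lower frequency, which contradicts idleness. The first phase ends almost surely.

*Second phase.* For each $s$, introduce a classifier with domain $\{s\}$, action $h(s)$ with fee $\varphi(s)$, and strength $f(s)$. Whenever one of them falls below $f(s)-\kappa$, replace all $n$ by fresh copies before the next choice.

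A core rule applicable in $s$ has strength at most $w(s)+\kappa<f(s)-\kappa$, so the core never acts again. The new rules form a list supported by its own level function $f$. By Lemma 2, a set of copies introduced late enough is never replaced. There are thus finitely many replacements.

**Part 2.** Let all core rules be restrictions of $h$.

*The fees.* Taking $X=\{s\}$ in (1) gives $w\le T_hw$. The set $Z=\{s:T_hw(s)=w(s)\}$ therefore contains every $\sigma_k$. Let $y$ solve $y=1$ outside $Z$ and $y=\beta\Pi_hy$ on $Z$. Then $0\le y\le\beta$ on $Z$. Put

$$f=w+\alpha y,\qquad\varphi=T_hf-f=(T_hw-w)+\alpha(\beta\Pi_hy-y).$$

The fee $\varphi$ vanishes on $Z$. Choose $0<\alpha\le\varepsilon$ so small that $\varphi>0$ outside $Z$ and that $\alpha$ is less than every positive difference between values of $w$. Then $h$ with fees $\varphi$ has value $f\le w+\varepsilon$.

A minimizer $s$ of $f$ on a core domain $D_k$ has $w(s)=w(\sigma_k)$ and $y(s)\le y(\sigma_k)<1$, so it lies in $Z$. Each added classifier will have some domain $\{s\}$ and prescribe $h(s)$ with fee $\varphi(s)$. Consequently (10) holds, and at every regular date the agent takes $h(s_t)$ with fee $\varphi(s_t)$. It remains to make all dates regular.

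*The added classifiers.* Put $\rho=(1-\beta)d/32$ and $L_j=d/8+(J-j)\rho$ for $j=0,\dots,J$. Take $J\ge1$ so large that $L_0$ exceeds all initial excesses of the core. For each state $s$ and each $j=1,\dots,J$, add a layer of $n_j$ copies with strength $f(s)+L_j$. The constant $C$ can be fixed independently of the $n_j$.

Put $\Theta_0=0$, $\Theta_j=n_j\rho/C$ and $K_j=K+n(n_1+\dots+n_{j-1})$. Choose the $n_j$ successively so that $\Theta_j>\Theta_{j-1}$ and

$$p\,\Theta_j/2-2>4CK_j/\rho.\tag{11}$$

For small $\eta\le\min\{\rho/4,C\}$, the following hold together with high probability:

- the event $G(1,\eta)$;
- $V_t\ge f-d/4$ for all $t$, by Lemma 2 applied to one copy per state;
- $\sum_{i\le t}\gamma_i1\{s_i=s\}\ge p\Gamma_t/2-2$ for all $s$ and $t$, by Appendix B.

*The descent.* For $j<J$, say that $t$ is in stage $j$ if $\Theta_j\le\Gamma_{t-1}<\Theta_{j+1}$. Let stage $J$ consist of the first date $\tau$ with $\Gamma_{\tau-1}\ge\Theta_J$. We claim that

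$$e_t\le L_j+\rho\quad\text{whenever $t$ is in stage $j$}.\tag{12}$$

Before a date $t$ in stage $j<J$, the total movement of all strengths is less than $C\Theta_{j+1}=n_{j+1}\rho$. In each state, some copy in layer $j+1$ has therefore lost less than $\rho$, and so $V_t\ge f+L_j-2\rho$. If (12) holds at $t$, then $t$ is regular by (9), and (8) gives

$$\Delta_t\le\beta(L_j+\rho)-(L_j-2\rho)\le-\rho.$$

Suppose (12) first fails at a date $t$ in stage $j$. All earlier drifts are at most $-\rho$. By (7), no strength has risen by more than $\eta$ over any interval up to $t$. Also, every classifier's use before $t$ is at most $(C+\eta)/(\rho-\eta)\le4C/\rho$.

The first of these facts rules out $j=0$. It also shows that some state $s$ had $V_i(s)>f(s)+L_j+\rho-\eta$ at all dates $i<t$. The copies for $s$ in layers $j,\dots,J$ never exceeded $f(s)+L_j+\eta$, so they were never activated. Every visit to $s$ before $t$ thus activated one of the $K_j$ classifiers in the core or in earlier layers. Hence $p\Theta_j/2-2\le4CK_j/\rho$, contradicting (11).

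So (12) holds, all dates before $\tau$ are regular, and $e_\tau\le d/8+\rho\le d/4$. By Lemma 3, all dates from $\tau$ on are regular too. •

### A.4 Proof of Theorem 3

Take $f=v^*$, so that (10) holds for every rule. In part 1, choose $d$ also no larger than any positive loss. Put $\varepsilon=p^3d/4$.

In both parts, $V_t\ge v^*-\varepsilon$ for all $t$ with high probability. In part 1 this follows from Theorem 1 and Proposition 2. In part 2, the added rules form a list supported by its own level function $v^*-\varphi/(1-\beta)$. So take $\varphi\le(1-\beta)\varepsilon/2$ and apply Lemma 2 with $\varepsilon/2$. We work on this event.

The function $y_t=V_t-v^*+\varepsilon$ is nonnegative, with maximum $e_t+\varepsilon$. By (5), $\limsup\langle y_t(s_t)\rangle\le\varepsilon$. The same bound holds for $y_t(s_{t+1})$, which differs from $y_{t+1}(s_{t+1})$ by at most $C\gamma_t$. When $y_t\ge0$, its conditional mean is at least $p(e_t+\varepsilon)$. Therefore

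$$\limsup\,\langle e_t+\varepsilon\rangle\le\varepsilon/p=p^2d/4.\tag{13}$$

**Part 1.** By (13), $e_t\le d/4$ at arbitrarily late dates. Lemma 3 shows that all late dates are regular and that $\limsup V_t\le v^*$.

For the lower bound, suppose that $\lambda=\min_s\liminf_t(V_t-v^*)(s)$ is negative. Then

$$X=\{s:\ \liminf_t\,(V_t-v^*)(s)<\beta\lambda\}$$

is nonempty. Mark a pair $(s,k)$ with $s\in D_k$ if $k$ is idle, if $s$ does not minimize $v^*$ on $D_k$, or if $r_k(s)$ is a mistake. Pairs of the first two kinds occur with frequency zero. By (5), mistakes have upper frequency at most $\varepsilon/d<p^2/2$. By Lemma 4, some classifier $k$ therefore meets $X$ and has no marked pair in $X$. This $k$ is persistent, it acts optimally on $D_k\cap X$, and every state of $D_k\cap X$ minimizes $v^*$ on $D_k$.

Fix $\rho>0$, and let $k$ be activated at a late date with $e_t(k)<\beta\lambda-\rho$. Then $(V_t-v^*)(s_t)<\beta\lambda-\rho$, which at late dates forces $s_t\in X$. The action is therefore optimal, and

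$$\Delta_t=\beta E[(V_t-v^*)(s_{t+1})\mid\mathcal F_t]-e_t(k)\ge\beta(\lambda-\rho/2)-\beta\lambda+\rho\ge\rho/2.$$

Lemma 1 and $\rho\to0$ give $\liminf e_t(k)\ge\beta\lambda$. But $(V_t-v^*)(s)\ge e_t(k)$ for $s\in D_k\cap X$, which contradicts the definition of $X$. Hence $V_t\to v^*$, and the frequency of mistakes tends to zero by (5).

Every strength now converges. This is automatic for idle classifiers. The excess of a persistent one equals its value at the next activation, which tends to zero. So $\sum\gamma_t\delta_t$ converges, and Kronecker's lemma gives $\gamma_N\sum_{t\le N}\delta_t\to0$.

If $\inf t\gamma_t>0$, it follows that $N^{-1}\sum_{t\le N}\delta_t\to0$. Since $\delta_t=-\ell_t+\xi_t+o(1)$ and $N^{-1}\sum_{t\le N}\xi_t\to0$, the unweighted frequency of mistakes tends to zero.

**Part 2.** By Proposition 2, $\Phi v^*\ne v^*$, while $\Phi v^*\le v^*$. So there are a state $s$ and a set $Y\ni s$ with $g_{v^*}(Y)<v^*(s)$. Put

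$$X=\{x\in Y:\ v^*(x)\ge v^*(s)\}.$$

Every core rule $k$ that meets $X$ has a state $x\in D_k\cap Y$ with $Q_{v^*}(x,k)<v^*(s)$. If $x\in X$, then $k$ makes a mistake there. If $x\notin X$, then no state of $D_k\cap X$ minimizes $v^*$ on $D_k$. The added rules always make mistakes.

By Lemma 4, the dates that are irregular or involve a mistake have lower frequency at least $p^2/2$. An irregular date has $e_t+\varepsilon\ge d$ by (9), so by (13) irregular dates have upper frequency at most $p^2/4$. Mistakes therefore have lower frequency at least $p^2/4$. •

## B A Bound on the Noise

The following is a standard exponential martingale bound, in the form we need.

**LEMMA 5** *Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, with $|\zeta_t|\le C$ and $E[\zeta_t\mid\mathcal F_t]=0$. Let $\chi_t\in\{0,1\}$ be $\mathcal F_t$-measurable for $t\ge t_1$. The probability that*

$$\Big|\sum_{t=t_1}^{t_2}\gamma_t\chi_t\zeta_t\Big|>\eta\Big(1+\sum_{t=t_1}^{t_2}\gamma_t\chi_t\Big)$$

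*for some $t_2\ge t_1$ is at most $2\exp(-2\eta^2/(C^2\gamma_{t_1}))$.*

PROOF: Put $\lambda=2\eta/(C^2\gamma_{t_1})$. By Hoeffding's lemma and $\gamma_t\le\gamma_{t_1}$,

$$E[e^{\pm\lambda\gamma_t\chi_t\zeta_t}\mid\mathcal F_t]\le e^{\lambda^2\gamma_t^2\chi_tC^2/2}\le e^{\lambda\eta\gamma_t\chi_t}.$$

Thus $\exp\big(\lambda\sum_{t=t_1}^{t_2}\gamma_t\chi_t(\pm\zeta_t-\eta)\big)$ is a nonnegative supermartingale starting at one. It exceeds $e^{\lambda\eta}$ at some date with probability at most $e^{-\lambda\eta}$. •

These bounds are summable over $t_1$, because $\sum\gamma_t^q<\infty$. We have used three consequences.

1. To verify (7), it suffices to consider intervals that begin with an activation of $k$. Take $\chi_t=1\{k_t=k_{t_1}\}$ and sum the bounds over $t_1$. No sum over classifiers is needed, which is why their number does not matter. Hence $G(1,\eta)$ holds with high probability. (If $C\gamma_1>\eta$, the bound (4) is vacuous once $c$ is small enough in terms of $\eta/C$.) The Borel–Cantelli lemma gives the almost sure statement about $G(\tau,\eta)$.
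2. Taking $\chi_t=1$ and letting $\eta\to0$ gives the law of large numbers: $\langle\zeta_t\rangle\to0$ almost surely.
3. Take $\zeta_t=1\{s_{t+1}=s\}-P(s_{t+1}=s\mid\mathcal F_t)$, gains $\gamma_{t+1}$ and $\eta=p/2$. Then with high probability $\sum_{i\le t}\gamma_i1\{s_i=s\}\ge p\Gamma_t/2-2$ for all $s$ and $t$.
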